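# DIMENSION-FREE MULTIPLICITY BOUNDS AND A NEWTON PROCESS FOR SQUARE ANALYTIC SYSTEMS BOUNDED BELOW ON A HILBERT SPHERE

Claude

*Autonomous unpublished manuscript*

1. **Introduction.** Let $T$ be an analytic operator from a ball of a complex Banach space $Y\ne\{0\}$ into a complex Banach space $Z$, and write $T'(y)$ for its first variation. Newton's method for the equation

$$T(y)=0 \tag{1.1}$$

replaces $y$ by $y-T'(y)^{-1}T(y)$. Stein [**16**] proposed that in the complex case a bound for $T$ itself should do the work of Kantorovič's conditions [**8**] on the second variation.¹ Theorems of this kind (see also Smale [**15**]) assume that $T'$ is invertible at the initial point and that this point is already close to a solution.

In this paper we show that in Hilbert space both assumptions can be exchanged for a lower bound for $\|T\|$ on one sphere. Suppose that $\|T\|\le M$ on the ball of radius $2$, that $\|T\|\ge1$ on the unit sphere, and that $\|T(0)\|\le1/2$. Suppose also that the system is square, in the weak sense that $T'$ is nowhere overdetermined (see below). We prove that at every solution of (1.1) in the unit ball *the first variation is a Fredholm operator, and its nullity and the multiplicity of the solution are bounded in terms of $M$ alone*. Moreover, a process made of bordered Newton steps and polynomial problems of fixed size comes within $\epsilon$ of an exact solution, simple or not, after $O(\log\log(1/\epsilon))$ evaluations of $T$ and $T'$. The implied constant again depends only on $M$. The results extend to $L^r$ for $1<r<4$. They fail in $L^4$ and in real Hilbert space.

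For $m$ equations in $m$ unknowns, the existence of a solution under these hypotheses is classical. The theorems of Rouché and Bézout, applied to a Taylor polynomial, bound its multiplicity by a quantity exponential in $m$. In infinite dimensions, the results known to us which reduce an analytic equation to a finite system take compactness or the Fredholm property as a hypothesis, as do Schwartz [**14**] and Abts [**1**]. The global Newton methods of Hirsch and Smale [**7**] are finite dimensional, and the evaluation counts of Bürgisser, Cucker and Lairez [**2**] for polynomial systems are averages which grow with the dimension. At a singular solution the unmodified method generally loses its quadratic convergence and may diverge [**4**; **5**]. Deflation [**11**] restores it locally, in finite dimensions, by using higher derivatives.

Our bound for the nullity is explicit. The bounds for the multiplicity and the number of steps come from a compactness argument and are not computed. The assertion about them is that they do not depend on the dimension or on any condition number.

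The proof moves towards the unit sphere by short orthogonal steps along which $T$ hardly changes. This device is taken from Subag [**17**] and Montanari and Subag [**12**]; Klartag [**10**] uses a related diffusion inside an analytic set. In [**10**] and [**12**] there are more unknowns than equations, so a kernel is always available. Here the kernel must be carried along from step to step, and this is the purpose of Lemma 2.3.

A bounded linear operator is *upper semi-Fredholm* if it has closed range and finite dimensional kernel, that is, if it is bounded below on a closed subspace of finite codimension. Its index is the dimension of the kernel minus the codimension of the range, possibly $-\infty$. The property and the index are unchanged by small or finite rank perturbations [**9**, Chapter IV, §5]. We call an operator *overdetermined* if it is upper semi-Fredholm with negative index. Square matrices, Fredholm operators of index zero and limits of invertible operators are never overdetermined.

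We call the pair $(Y,Z)$ *admissible* if there are exponents $1<p\le2\le q$ with $q<2p$, and numbers $\alpha,\beta>0$, with the following property. To each $y\in Y$ and $z\in Z$ correspond linear functionals $f_y$ and $g_z$, of norms at most $q\|y\|^{q-1}$ and $p\|z\|^{p-1}$, such that for all $v\in Y$ and $w\in Z$

$$\|y+v\|^q\ge\|y\|^q+\operatorname{Re}f_y(v)+\alpha\|v\|^q, \tag{1.2}$$

$$\|z+w\|^p\le\|z\|^p+\operatorname{Re}g_z(w)+\beta\|w\|^p. \tag{1.3}$$

For Hilbert spaces, $p=q=2$ and $\alpha=\beta=1$. In $L^r$, $1<r<\infty$, the inequalities hold with $p=\min(r,2)$ and $q=\max(r,2)$ [**18**]. Hence $(L^r,L^r)$ is admissible for $1<r<4$.

¹ As printed, the smallness condition of [**16**] cannot be met: inequality (2.2) there gives $BM\ge r$, whereas (2.4) there requires $BM<r/4$. The intended local theorem follows from Kantorovič's theorem and Cauchy's inequalities when smallness is required of the first correction instead.

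2. **Convergence theorem.** *Let $(Y,Z)$ be admissible, let $0<a\le1$ and $0<\theta<1$, and let $T$ map the ball $\|y\|<1+a$ into $Z$. Put*

$$\Omega=\{y:\|y\|<1,\ \|T(y)\|<1\},\qquad \Omega_\theta=\{y\in\Omega:\|T(y)\|\le\theta\}.$$

*Assume that*

(i) *$T$ is G-differentiable and $\|T(y)\|\le M$ throughout its domain,*

(ii) *$\|T(y)\|\ge1$ whenever $\|y\|=1$,*

(iii) *$T'(y)$ is not overdetermined at any point of $\Omega$.*

*Then there are numbers $k,\mu,N,C$, depending only on $M,a,\theta,p,q,\alpha,\beta$, such that the following statements hold for every $y_0\in\Omega_\theta$.*

(a) *$T'(y_0)$ is Fredholm of index zero and of nullity less than $k$. The point $y_0$ is an isolated solution of $T(y)=T(y_0)$, of multiplicity at most $\mu$.*

(b) *If $\|z\|\le\theta$, there is an $x\in\Omega$ with $T(x)=z$ and*

$$\|x-y_0\|\le C\|T(y_0)-z\|^{1/\mu}.$$

(c) *The process described below yields points $y_1,y_2,\ldots$ which converge to a solution $\bar y\in\Omega$ of* (1.1), *with*

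$$\|y_{N+i}-\bar y\|\le2^{-2^i},\qquad i=0,1,2,\ldots.$$

*Each point is obtained from its predecessor by at most $N$ Newton steps for systems bordered by fewer than $k$ scalar unknowns and equations, together with one minimization over a polydisc of the norm of a polynomial map of degree at most $N$ in fewer than $k$ variables. Only values of $T$ and $T'$ are used.*

(d) *If $Y$ and $Z$ are Hilbert spaces and $0<\epsilon\le1$, then*

$$\|T'(y_0)v\|\ge\left[\left(\frac{1-\|T(y_0)\|^2}{1-\|y_0\|^2}\right)^{1/2}-\epsilon\right]\|v\| \tag{2.1}$$

*on a closed subspace of codimension less than $2^{7^n}$, where $n=\lceil16M^2a^{-4}\epsilon^{-2}\rceil$.*

Multiplicity means, as usual, the multiplicity of the finite system given by the Lyapunov–Schmidt reduction, which is the map $\phi$ of (2.9) below. Statement (d) is Schwarz's lemma in reverse, valid apart from a bounded number of directions.

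We divide the proof into lemmas. A *constant* is a positive number depending only on $M,a,\theta,p,q,\alpha,\beta$, and the symbol $O$ is understood accordingly. The norm $|\cdot|$ on $\mathbb C^l$ and the norms on product spaces are maximum norms.

By (i), $T$ is analytic [**6**, §3.17]. If $\|y\|\le1$, the term of degree $j$ in the expansion of $T(y+v)$ has norm at most $M(\|v\|/a)^j$. Hence the sum $R_j(y;v)$ of the terms of degree at least $j$ satisfies

$$\|R_j(y;v)\|\le2M(\|v\|/a)^j,\qquad\|v\|\le a/2. \tag{2.2}$$

On the ball $\|y\|\le1+a/2$, both $T$ and $T'$ have Lipschitz constants $O(1)$. From (ii) we get $M\ge1$ and

$$1-\|y\|\ge a(1-\theta)/M,\qquad y\in\Omega_\theta. \tag{2.3}$$

LEMMA 2.1. *Let $A:Y\to Z$ be bounded and linear, let $k\ge1$ be an integer, and let $\sigma>0$. At least one of the following holds.*

(1) *There is an operator $E$ of finite rank with $\|E\|<\sigma$ and $\dim\ker(A+E)\ge k$.*

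(2) *For some $l$ with $0\le l<k$ there are linear maps $V:Y\to\mathbb C^l$ and $W:\mathbb C^l\to Y$ with $VW=I$, $\|V\|\le1$ and $\|W\|\le2^k$, such that $\|Av\|\ge2^{-k}\sigma\|v\|$ on $\ker V$.*

*In particular,* (1) *holds for all $k$ and $\sigma$ if $A$ is not upper semi-Fredholm.*

Choose successively unit vectors $v_i$ and functionals $e_i$ of norm one such that

$$\|Av_i\|<2^{-k}\sigma,\qquad e_i(v_i)=1,\qquad e_j(v_i)=0\quad(j<i).$$

Stop when no further choice is possible or when $k$ vectors have been chosen. Let $l$ be their number, and put $V=(e_1,\ldots,e_l)$. The equations $V(\sum c_iv_i)=\xi$ are triangular, with unit diagonal and with entries of modulus at most one. Their solution satisfies $|c_i|\le2^{i-1}|\xi|$, and we put $W\xi=\sum c_iv_i$. If $l<k$ we have (2). If $l=k$, then $E=-AWV$ has norm less than $\sigma$, and $A+E$ annihilates the independent vectors $v_1,\ldots,v_k$.

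The next lemma is of a familiar kind; compare [**13**].

LEMMA 2.2. *Given scalar forms of degrees $1$, $2$ and $3$ on a complex vector space of dimension at least $4l^2$, there is a subspace of dimension $l$ on which all three vanish.*

We may assume that the space is finite dimensional. Suppose that the forms vanish on a subspace $L$ of dimension $j<l$. Expand their values at $u+v$ in the coordinates of $u\in L$. This shows that they vanish on $L+\mathbb Cv$ as soon as $v$ satisfies $3+2j+j(j+1)/2$ homogeneous equations of positive degree. That number is less than $4l^2-j$. Hence the equations have a nonzero solution in a complement of $L$, and $L$ can be enlarged.

LEMMA 2.3. *Let $k\ge1$, and let $D$ be an open ball about the origin in a complex normed space $L$ with $k^2<\dim L<\infty$. Let $A(v):Y\to Z$ depend analytically on $v$ near $\bar D$, and suppose that $A(v)$ is not overdetermined for any $v\in\partial D$. If $\dim\ker A(0)\ge k$, then there is a point $v\in\partial D$ at which either $\dim\ker A(v)\ge k$ or $A(v)$ is not upper semi-Fredholm.*

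Assume that $A(v)$ is upper semi-Fredholm on all of $\partial D$. It is then Fredholm there, with nonnegative index.

We first show, by Hartogs's argument, that $A(v)$ is Fredholm throughout $D$. Fix a Fredholm operator $B:Z\to Y$, for instance a parametrix of one of the boundary values. Then $A(v)$ is Fredholm exactly when the class $b(v)$ of $BA(v)$ is invertible in the Banach algebra of operators on $Y$ modulo compact operators. The points at which this fails form a compact subset $K$ of $D$.

If $K$ is not empty, let $v_0$ be a point of $K$ of greatest norm for some Hermitian inner product on $L$. Choose orthonormal vectors $e,e'$ such that $v_0$ is a nonnegative multiple of $e$. For a small fixed $\eta>0$ and all small $t>0$, the discs

$$\{v_0+te+\zeta e':|\zeta|\le\eta\}$$

lie in $D\setminus K$. As $t\to0$, their boundary circles remain in a compact subset of $D\setminus K$. By the maximum principle $b(v_0+te)^{-1}$ stays bounded. Hence $b(v_0)$ is invertible, a contradiction.

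Thus $A(v)$ is Fredholm near $\bar D$, with a fixed index $\iota\ge0$. Near any given point, elimination of an invertible block identifies $\ker A(v)$ with the kernel of a finite matrix $S(v)$. This matrix is analytic in $v$ and has $\iota$ more columns than rows. Among matrices of its size, those of nullity at least $k$, if there are any, form an irreducible variety of codimension $k\max(k-\iota,0)\le k^2$. By the dimension inequality for intersections [**3**, §3], the analytic set

$$\Sigma=\{v:\dim\ker A(v)\ge k\}$$

has dimension at least $\dim L-k^2>0$ at each of its points. It contains the origin. Since a compact analytic subset of $D$ is finite, $\Sigma$ must meet $\partial D$.

LEMMA 2.4. *Let $y_0\in\Omega$, $\sigma>0$ and $0<h\le a/2$, and put*

$$\Delta=\beta\left(\sigma h+\frac{2Mh^2}{a^2}\right)^p+\frac{4Mh^4}{a^4}.$$

*Suppose that a positive integer $n$ satisfies*

$$\|y_0\|^q+n\alpha h^q\ge1,\qquad\|T(y_0)\|^p+n\Delta<1. \tag{2.4}$$

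*Then $\dim\ker(T'(y_0)+E)<2^{7^n}$ for every $E$ of finite rank with $\|E\|<\sigma$.*

Write $k_j=2^{7^j}$, so that $k_{j+1}=k_j^7\ge4(k_j^2+1)^2+1$. Suppose that the conclusion fails for $E_0$. Starting with $u_0=y_0$, we construct for $j\le n$ points $u_j\in\Omega$ and operators $E_j$ of finite rank such that

$$\begin{gathered}\|E_j\|<\sigma,\qquad\dim\ker(T'(u_j)+E_j)\ge k_{n-j},\\ \|u_j\|^q\ge\|y_0\|^q+j\alpha h^q,\qquad\|T(u_j)\|^p\le\|T(y_0)\|^p+j\Delta.\end{gathered} \tag{2.5}$$

For $j=n$ this gives $\|u_n\|\ge1$, which is impossible for a point of $\Omega$.

Assume (2.5) for some $j<n$, and put $k=k_{n-j-1}$ and $g=g_{T(u_j)}$. Then $\|g\|\le2$. By Lemma 2.2 there is a subspace

$$L\subset\ker(T'(u_j)+E_j)\cap\ker f_{u_j},\qquad\dim L=k^2+1,$$

on which the terms of degrees $1$, $2$ and $3$ in the expansion of $g(T(u_j+v))$ vanish.

Let $v\in L$ with $\|v\|\le h$, and put $w=T(u_j+v)-T(u_j)$. Since $T'(u_j)v=-E_jv$, inequality (2.2) gives

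$$\|w\|\le\sigma h+2Mh^2/a^2,\qquad|g(w)|\le4Mh^4/a^4.$$

Hence, by (1.3) and (2.4),

$$\|T(u_j+v)\|^p\le\|T(u_j)\|^p+\Delta<1.$$

The points $u_j+v$ form a connected set which, by (ii), does not meet the unit sphere. They therefore all belong to $\Omega$.

By (iii), Lemma 2.3 applies to $A(v)=T'(u_j+v)+E_j$ on the ball of radius $h$ in $L$. Let $v$ be the boundary point which it provides, and put $u_{j+1}=u_j+v$. If $\dim\ker A(v)\ge k$, take $E_{j+1}=E_j$. Otherwise $A(v)$ is not upper semi-Fredholm, and Lemma 2.1 supplies $E_{j+1}$ with $\|E_{j+1}-E_j\|<\sigma-\|E_j\|$ and with the required kernel. Finally, (1.2) gives $\|u_{j+1}\|^q\ge\|u_j\|^q+\alpha h^q$. This completes the induction and proves the lemma.

Statement (d) follows at once. Let $\tau$ be the square root in (2.1); we may assume that $\sigma=\tau-\epsilon>0$. With $n$ as in (d), take $h^2=(1-\|y_0\|^2)/n$. Then $h\le a/2$ and $b=2Mh/a^2\le\epsilon/2$, so that

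$$\Delta\le h^2\big((\sigma+b)^2+b^2\big)<h^2(\sigma+2b)^2\le h^2\tau^2.$$

Thus (2.4) holds. Put $A=T'(y_0)$, and let $K$ be the spectral subspace of $(A^*A)^{1/2}$ belonging to $[0,\sigma)$. If $P$ is the orthogonal projection onto a finite dimensional subspace of $K$, then $\|AP\|<\sigma$, and $A-AP$ vanishes on that subspace. Lemma 2.4 gives $\dim K<2^{7^n}$, and (2.1) holds on $K^\perp$.

We return to a general admissible pair, and put $\theta'=(1+\theta)/2$.

LEMMA 2.5. *There are constants $k$, $\delta$ and $C_1\ge1$ with the following properties. For $y\in\Omega_{\theta'}$ the operator $T'(y)$ is Fredholm, of nullity less than $k$. From it one can choose linear maps $V:Y\to\mathbb C^l$ and $U:\mathbb C^{l'}\to Z$, where $l'\le l<k$ and $l-l'$ is the index, such that the bordered system*

$$T(x)+U\lambda=z,\qquad V(x-y)=\xi \tag{2.6}$$

*has a solution $(x,\lambda)=(X(z,\xi),\Lambda(z,\xi))$ whenever $s=\max(\|z-T(y)\|,|\xi|)<\delta$. This solution is analytic in $(z,\xi)$, has Lipschitz constant $C_1$, and equals $(y,0)$ at $(T(y),0)$. It satisfies $\|X-y\|\le a/2$ and*

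$$\|T(X(z,\xi))-z\|\le2k|\Lambda(z,\xi)|,\qquad|\xi-\xi'|\le\|X(z,\xi)-X(z,\xi')\|. \tag{2.7}$$

*If $\|x-y\|<\delta/C_1$, then*

$$X(T(x),V(x-y))=x,\qquad\Lambda(T(x),V(x-y))=0. \tag{2.8}$$

*Newton's method for* (2.6), *started at $(y,0)$, has error at most $(C_1s)^{2^i}$ after $i$ steps.*

In Lemma 2.4 take $\sigma=h$ and $n=\lceil1/(\alpha h^q)\rceil$. Then $n\Delta=O(h^{2p-q})$. Since $q<2p$, a sufficiently small constant $h$ makes (2.4) true at every point of $\Omega_{\theta'}$. With $k=2^{7^n}$, the operator $A=T'(y)$ therefore satisfies alternative (2) of Lemma 2.1. This defines $l$, $V$ and $W$.

By (iii), $A$ is Fredholm with nonnegative index. Its nullity is at most $l$, and the closed subspace $A(\ker V)$ has codimension $l'=l-\operatorname{ind}A\le l$. Choose an Auerbach basis of $Z/A(\ker V)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Let the columns of $U$ be representatives of these vectors of norm at most $2$. Then $\|U\|\le2k$.

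Consider the linear system $Av+U\lambda=z$, $Vv=\xi$. Writing $v=W\xi+v'$ with $v'\in\ker V$ reduces it to $Av'+U\lambda=z'$, where $z'=z-AW\xi$. This has exactly one solution, and

$$|\lambda|\le\|z'\|,\qquad\|v'\|\le2^k\sigma^{-1}(1+2k)\|z'\|.$$

Thus the first variation of the left side of (2.6) has an inverse of norm $O(1)$ at $(y,0)$. It also has Lipschitz constant $O(1)$ for $\|x-y\|\le a/2$. The inverse function theorem and the local theory of Newton's method [**8**, Chapters XVII, XVIII] now give the solution, its uniqueness in a ball of constant radius, and the error estimate. Uniqueness gives (2.8), and (2.7) is read off from (2.6).

We call

$$\phi(\xi)=\Lambda(T(y),\xi),\qquad|\xi|<\delta, \tag{2.9}$$

the *reduced map* at $y$. It vanishes at the origin, and its zeros near the origin correspond one to one to the solutions of $T(x)=T(y)$ near $y$. When $l=0$, the operator $T'(y)$ is invertible, the multiplicity is one, and the next two lemmas are trivial.

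LEMMA 2.6. *There are constants $\gamma$ and $\mu$ such that every reduced map $\phi$ at a point of $\Omega_\theta$ has $l'=l$ and has the following property. For some $\rho$ with $0<\rho\le\delta/2$, we have $|\phi(\xi)|\ge\gamma$ on $|\xi|=\rho$, and $\phi$ has at most $\mu$ zeros in $|\xi|<\rho$, counted with multiplicity.*

Consider any sequence of operators $T_j$, acting between possibly different spaces, which satisfy the hypotheses of the theorem with the same $M,a,p,q,\alpha,\beta$. All limits in $j$ will be taken along a fixed free ultrafilter, and terms need only be defined for a set of indices in that ultrafilter.

Call a sequence of points $(u_j)$ *interior* if

$$\lim\|u_j\|<1,\qquad\lim\|T_j(u_j)\|\le\theta.$$

Call an interior sequence *flat* if there are sequences $(u_j')$ for which $\lim\|T_j(u_j')-T_j(u_j)\|=0$ while $\lim\|u_j'-u_j\|$ is positive and as small as we please.

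For an interior sequence, choose reductions at the points $u_j$ as in Lemma 2.5. We may regard $l$ and $l'$ as independent of $j$. Let $\phi_j$ be the reduced maps, and put $x_j(\xi)=X_j(T_j(u_j),\xi)$. The limit $\phi_\infty=\lim\phi_j$ is uniform on compact sets, and hence analytic.

*The sequence is flat if and only if the origin is a nonisolated zero of $\phi_\infty$.* Indeed, if $\phi_\infty(\xi)=0$, then by (2.7) the points $u_j'=x_j(\xi)$ satisfy

$$\lim\|T_j(u_j')-T_j(u_j)\|=0,\qquad|\xi|\le\|u_j'-u_j\|\le C_1|\xi|.$$

Conversely, let $(u_j')$ be as in the definition and sufficiently close to $(u_j)$, and put $\xi=\lim V_j(u_j'-u_j)$. By (2.8) and the Lipschitz condition, $\phi_\infty(\xi)=0$ and $|\xi|\le\lim\|u_j'-u_j\|\le C_1|\xi|$. So $\xi$ is a small zero different from the origin.

*No flat sequence exists.* Suppose that $(u_j)$ is flat. Let $\Gamma$ be an irreducible component of positive dimension, passing through the origin, of the zero set of $\phi_\infty$ in $|\xi|<\delta$. The function

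$$\psi(\xi)=\lim f_{u_j}(x_j(\xi)-u_j)$$

is analytic and vanishes at the origin. The set $\Gamma$ is connected and not compact, so it meets $|\xi|=\delta/2$. By the maximum principle on $\Gamma$, there is a point $\xi^*\in\Gamma$ with $|\xi^*|=\delta/2$ and $\operatorname{Re}\psi(\xi^*)\ge0$.

For every $\xi\in\Gamma$ we have $\lim\|T_j(x_j(\xi))-T_j(u_j)\|=0$. By (ii), the continuous function $\lim\|x_j(\xi)\|$ therefore omits the value $1$ on $\Gamma$. It is less than $1$ at the origin, and hence on all of $\Gamma$. Thus $u_j^*=x_j(\xi^*)$ is an interior sequence. It is flat, as we see from (2.7) by taking points of $\Gamma$ near $\xi^*$. Finally, (1.2) and (2.7) give

$$\lim\|u_j^*\|^q\ge\lim\|u_j\|^q+\alpha(\delta/2)^q.$$

The gain is a constant, so finitely many repetitions of the construction lead to a contradiction.

By (2.3), a sequence whose $j$th term lies in the set $\Omega_\theta$ of $T_j$ is interior. Taking a sequence which does not depend on $j$, we find that each reduced map has an isolated zero at the origin. This forces $l'\ge l$, and so $l'=l$.

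If $\gamma$ and $\mu$ did not exist, we could choose reduced maps $\phi_j$ for which the stated property fails with $\gamma=1/j$ and $\mu=j$. Their limit has an isolated zero at the origin, and hence no other zero in some closed polydisc $|\xi|\le\rho\le\delta/2$. Now use uniform convergence and Rouché's theorem [**3**, §10]. For infinitely many $j$, the norms $|\phi_j|$ have a common positive lower bound on the boundary of this polydisc, and the maps $\phi_j$ have the same number of zeros inside it. This contradicts their choice.

LEMMA 2.7. *There are constants $\epsilon_0<1$ and $C_2\ge1$ such that, if $y\in\Omega_\theta$ and $\|z-T(y)\|\le\epsilon$ with $0<\epsilon\le\epsilon_0$, then $\Lambda(z,\xi)=0$ for some $\xi$ with $|\xi|\le C_2\epsilon^{1/\mu}$.*

Put $G(\xi)=\Lambda(z,\xi)-\phi(\xi)$, so that $|G|\le C_1\epsilon$. Put $R=\gamma/(C_1\epsilon)$, which exceeds $1$ if $\epsilon_0$ is small. For $|t|<R$ the map $\phi+tG$ has no zero on $|\xi|=\rho$. It therefore has a fixed number $\nu$ of zeros $\xi_1(t),\ldots,\xi_\nu(t)$ inside, where $1\le\nu\le\mu$.

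Let $\ell$ be a linear form on $\mathbb C^l$ whose coefficients have modulus one. The symmetric function $\Pi(t)=\prod_i\ell(\xi_i(t))$ is analytic for $|t|<R$ and bounded by $(k\delta)^\nu$. It vanishes at $t=0$, because $\phi(0)=0$. By Schwarz's lemma, $|\Pi(1)|\le(k\delta)^\nu/R$.

By Jensen's formula, the mean of $\log|\ell(\xi)|$ over the arguments of the coefficients of $\ell$ is at least $\log|\xi|$. Consequently $\prod_i|\xi_i(1)|\le(k\delta)^\nu/R$. One of the zeros therefore satisfies $|\xi_i(1)|\le k\delta R^{-1/\mu}$, as required.

LEMMA 2.8. *There are constants $\epsilon_1$ and $C_3\ge1$ with the following property. If $y\in\Omega_\theta$ and $\|z-T(y)\|\le\epsilon$ with $0<\epsilon\le\epsilon_1$, then $O(1)$ Newton steps for systems* (2.6), *together with one polynomial minimization of degree $O(1)$ in $l$ variables, yield a point $y^+$ such that*

$$\|T(y^+)-z\|\le\epsilon^2,\qquad\|y^+-y\|\le C_3\epsilon^{1/\mu}. \tag{2.10}$$

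Put $s=C_2\epsilon^{1/\mu}\ge\epsilon$, $d=3\mu$ and $i=\lceil\log_2d\rceil$. Take $\epsilon_1\le\epsilon_0$ so small that $s<\delta/2$. We call the following operations a *cycle*.

(A) At each of the $d^l$ points $\xi$ whose coordinates are $s$ times $d$th roots of unity, perform $i$ Newton steps for (2.6), starting from $(y,0)$.

(B) Interpolate the resulting values of $\lambda$ by a polynomial map $P$ of degree less than $d$ in each variable. Let $\xi^+$ minimize $|P|$ on $|\xi|\le s$.

(C) Perform $i$ Newton steps for (2.6) with $\xi=\xi^+$, starting from $(y,0)$. Let $y^+$ be the resulting value of $x$.

When $l=0$, only (C) is needed, and it consists of ordinary Newton steps.

By Lemma 2.5, the values found in (A) differ from those of $\Lambda(z,\cdot)$ by $O(s^d)$. By Cauchy's inequalities, $\Lambda(z,\cdot)$ differs by $O(s^d)$ on $|\xi|\le s$ from its Taylor polynomial of total degree $d-1$, which the interpolation reproduces. The interpolation operator has norm at most $d^l$, since each coefficient with respect to $\xi/s$ is a mean of the data with factors of modulus one. Hence

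$$|P(\xi)-\Lambda(z,\xi)|=O(s^d)=O(\epsilon^3),\qquad|\xi|\le s.$$

By Lemma 2.7, $\Lambda(z,\cdot)$ has a zero in this polydisc. Therefore $|\Lambda(z,\xi^+)|=O(\epsilon^3)$. Since also $\|y^+-X(z,\xi^+)\|=O(\epsilon^3)$, we obtain from Lemma 2.5

$$\|T(y^+)-z\|=O(\epsilon^3),\qquad\|y^+-y\|=O(s).$$

This gives (2.10) when $\epsilon_1$ is small enough.

We can now finish the proof of the theorem. Statement (a) is contained in Lemmas 2.5 and 2.6, and (d) has already been proved.

For (b), divide the segment from $T(y_0)$ to $z$ into $J$ equal parts, $J$ being a large constant. All the points of division have norm at most $\theta$. Given a solution in $\Omega$ for one of them, Lemma 2.7 gives a solution for the next, at a distance

$$O\big((\|T(y_0)-z\|/J)^{1/\mu}\big).$$

By (2.3), the new solution lies in the unit ball if $J$ is large enough. Adding the $J$ distances gives (b).

For (c), use Lemma 2.8 and (2.3) with $\theta'$ in place of $\theta$. Decrease $\epsilon_1$ so that

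$$\epsilon_1\le\frac{1-\theta}{2},\qquad C_3\epsilon_1^{1/\mu}<\min\left(\frac14,\frac{a(1-\theta')}{M}\right). \tag{2.11}$$

Put $J=\lceil2/\epsilon_1\rceil$ and $z_j=(1-j/J)T(y_0)$. For $j<J$, obtain $y_{j+1}$ from $y_j$ by one cycle with $z=z_{j+1}$ and $\epsilon=\epsilon_1$. We claim that

$$y_j\in\Omega_{\theta'},\qquad\|T(y_j)-z_j\|\le\epsilon_1^2,\qquad0\le j\le J.$$

This is clear for $j=0$. If it holds for some $j<J$, then $\|T(y_j)-z_{j+1}\|\le\epsilon_1^2+1/J\le\epsilon_1$, so the cycle is applicable. By (2.10) and (2.11), its result satisfies the claim for $j+1$.

For $i\ge0$, obtain $y_{J+i+1}$ from $y_{J+i}$ by one cycle with $z=0$ and $\epsilon=\epsilon_1^{2^i}$. The same induction shows that the points remain in $\Omega_{\theta'}$ and that

$$\|T(y_{J+i})\|\le\epsilon_1^{2^i},\qquad\|y_{J+i+1}-y_{J+i}\|\le C_3\epsilon_1^{2^i/\mu}\le4^{-2^i}.$$

The sequence therefore has a limit $\bar y$, which lies in the unit ball by (2.3). We have $T(\bar y)=0$ and $\|y_{J+i}-\bar y\|\le2^{-2^i}$. It remains to take $N$ at least as large as $J$, as $kd$, and as the number of Newton steps in a cycle. The theorem is proved.

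3. **Consequences and examples.** We first show that hypothesis (iii) is necessary as well as sufficient.

COROLLARY 3.1. *Let $(Y,Z)$ be admissible, and let $T$ satisfy* (i) *and* (ii). *Then each of the following is equivalent to* (iii):

(1) *$T'$ is Fredholm of index zero throughout $\Omega$;*

(2) *$T'$ is invertible on a dense subset of $\Omega$;*

(3) *$T$ is an open mapping on $\Omega$.*

Assume (iii). Since $\theta$ is arbitrary, (a) gives (1) and (b) gives (3). The reduced map at $y\in\Omega$ has an isolated zero, so $\phi'(\xi)$ is invertible for some arbitrarily small $\xi$. Put $x=X(T(y),\xi)$. If $T'(x)v=0$, differentiation of (2.6) gives $v=X_\xi Vv$ and $\phi'(\xi)Vv=0$, whence $v=0$. As the index is zero, $T'(x)$ is invertible. This proves (2).

Conversely, (1) plainly implies (iii). So does (2), because the overdetermined operators form an open set containing no invertible operator.

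Finally, suppose that $A=T'(y)$ is overdetermined, with kernel $K$, and let $Q$ be a bounded projection onto $K$. Choose a subspace $Z_0$ of dimension $\dim K+1$ with $Z_0\cap AY=\{0\}$. Then $\operatorname{dist}(Av,Z_0)\ge c\|v-Qv\|$ for some $c>0$. Let $S$ be the set of points $x$ in a small ball about $y$ for which $T(x)-T(y)\in Z_0$. If the ball is small enough, then for $x,x'\in S$

$$\operatorname{dist}(A(x-x'),Z_0)\le\tfrac c2\|x-x'\|,$$

and so $\|x-x'\|\le2\|Q(x-x')\|$. Thus $T(S)$ is a Lipschitz image of a subset of $K$, and has measure zero in $T(y)+Z_0$. Hence $T$ is not open.

For the Euler equation of an analytic variational problem in Hilbert space, (iii) is automatic.

COROLLARY 3.2. *Let $F$ be an analytic functional on an open subset of a complex Hilbert space $Y$, with an isolated critical point $\bar y$. Suppose that every sequence in some fixed closed ball about $\bar y$ along which $F'$ tends to zero has a convergent subsequence. Then $F''(\bar y)$ is Fredholm, the critical point has finite multiplicity, and $\|F'(y)\|\ge c\|y-\bar y\|^\mu$ near $\bar y$ for some $c,\mu>0$.*

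Take $T=F':Y\to Y^*$. Since $T'(y)$ is symmetric, the annihilator of its range is its kernel, so it is never overdetermined. On a small ball about $\bar y$, the operator $T$ is bounded and has no other zero. By the hypothesis on sequences, $\|T\|$ has a positive lower bound on the sphere of half the radius. After a translation and a change of scale, (a) and (b) give the assertions.

The theorem also shows that a large square system of nonlinear forms of fixed degree is always nearly degenerate.

COROLLARY 3.3. *There is an absolute constant $c$ such that, in the Euclidean norm, every homogeneous polynomial map $P:\mathbb C^m\to\mathbb C^m$ of degree $d\ge2$, with $m\ge3$, satisfies*

$$\min_{\|y\|=1}\|P(y)\|\le\frac{c\,d^2}{\sqrt{\log\log m}}\ \max_{\|y\|=1}\|P(y)\|.$$

We may assume that the minimum is $1$. If $\kappa$ is the maximum, the theorem applies with $a=1/d$ and $M=e\kappa$. Since $P'(0)=0$, statement (d) with $\epsilon=1/2$ gives $m<2^{7^n}$ for $n=\lceil64e^2\kappa^2d^4\rceil$. Taking logarithms twice gives the result.

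The square root in (2.1) cannot be increased. Let $y$ and $z$ lie in the unit ball of an infinite dimensional Hilbert space. Compose the Möbius involution exchanging $y$ and $0$ with the one exchanging $0$ and $z$. The resulting map satisfies (i)–(iii) for suitable $a$ and $M$, and it carries $y$ to $z$. Its first variation at $y$ multiplies the vectors orthogonal to $y$ and $z$ by exactly $\big((1-\|z\|^2)/(1-\|y\|^2)\big)^{1/2}$.

The bounds must depend on $M$. On Euclidean $\mathbb C^m$, the map $T(y)=\sqrt m\,(y_1^2,\ldots,y_m^2)$ satisfies the hypotheses with $a=1$ and $M=4\sqrt m$. At the origin it has nullity $M^2/16$ and multiplicity $2^{M^2/16}$. We do not know where the largest possible nullity lies between this value and the doubly exponential bound in (d).

Finally, the other restrictions in the theorem cannot simply be dropped.

*Real scalars.* On a real Hilbert space, $T(y)=\|y\|^2y$ is a polynomial gradient which satisfies (i)–(iii), yet $T'(0)=0$ in every dimension.

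*Overdetermined systems.* The map $T(y)=y\otimes y$, from a complex Hilbert space to its Hilbert tensor square, satisfies (i) and (ii), and again $T'(0)=0$.

*The case $q=2p$.* The map $(y_1^2,\ldots,y_m^2)$ from $\ell^4_m$ to $\ell^2_m$ satisfies (i)–(iii) with $a=1$ and $M=4$, and has a zero of multiplicity $2^m$. For an example in a single space, follow the squaring map from $L^4(0,1)$ to $L^2(0,1)$ by the isometric embedding of $L^2$ in $L^4$ given by complex Gaussian variables. The composite satisfies $\|T(y)\|=\|y\|^2$. Its first variation factors through a Hilbert space, and so is nowhere upper semi-Fredholm. Thus (i)–(iii) hold, while (a) fails at every point.

## References

1. D. Abts, *On injective holomorphic Fredholm mappings of index 0 in complex Banach spaces*, Comment. Math. Univ. Carolin. vol. 21 (1980) pp. 513–525.

2. P. Bürgisser, F. Cucker and P. Lairez, *Rigid continuation paths II. Structured polynomial systems*, arXiv:2010.10997.

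3. E. M. Chirka, *Complex analytic sets*, Kluwer, 1989.

4. D. W. Decker, H. B. Keller and C. T. Kelley, *Convergence rates for Newton's method at singular points*, SIAM J. Numer. Anal. vol. 20 (1983) pp. 296–314.

5. A. Griewank and M. R. Osborne, *Analysis of Newton's method at irregular singularities*, SIAM J. Numer. Anal. vol. 20 (1983) pp. 747–773.

6. E. Hille and R. S. Phillips, *Functional analysis and semi-groups*, revised ed., Amer. Math. Soc. Colloquium Publications, vol. 31, 1957.

7. M. W. Hirsch and S. Smale, *On algorithms for solving $f(x)=0$*, Comm. Pure Appl. Math. vol. 32 (1979) pp. 281–312.

8. L. V. Kantorovič and G. P. Akilov, *Functional analysis*, 2d ed., Pergamon, 1982.

9. T. Kato, *Perturbation theory for linear operators*, 2d ed., Springer, 1976.

10. B. Klartag, *Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets*, J. Geom. Anal. vol. 28 (2018) pp. 2008–2027.

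11. A. Leykin, J. Verschelde and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci. vol. 359 (2006) pp. 111–122.

12. A. Montanari and E. Subag, *On Smale's 17th problem over the reals*, arXiv:2405.01735.

13. A. Plichko and A. Zagorodnyuk, *On automatic continuity and three problems of "The Scottish Book" concerning the boundedness of polynomial functionals*, J. Math. Anal. Appl. vol. 220 (1998) pp. 477–494.

14. J. T. Schwartz, *Compact analytic mappings of B-spaces and a theorem of Jane Cronin*, Comm. Pure Appl. Math. vol. 16 (1963) pp. 253–260.

15. S. Smale, *Newton's method estimates from data at one point*, in The merging of disciplines, Springer, 1986, pp. 185–196.

16. M. L. Stein, *Sufficient conditions for the convergence of Newton's method in complex Banach spaces*, Proc. Amer. Math. Soc. vol. 3 (1952) pp. 858–863.

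17. E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math. vol. 74 (2021) pp. 1021–1044.

18. H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. vol. 16 (1991) pp. 1127–1138.
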